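# Best of Both Worlds in Federated Reinforcement Learning: Optimal Personalized Regret without Knowing the Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that explore distinct episodic Markov decision processes (MDPs), each measured against its own optimal policy. Collaboration saves exploration, but an agent that does not explore cannot tell whether a shared policy suits it. It has therefore been unclear whether one method can have linear speedup on similar agents and the optimal single-agent rate on arbitrary ones.

We show that it can. Our algorithm, PF-Audit, is a black-box reduction that competes with the best assignment of given federated learners to the groups of a hierarchy. It attains the known-dissimilarity regret bounds for multi-task bandits and MDPs without knowing the dissimilarity, which disproves a conjecture of Wang et al. (2021).

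We then determine the minimax regret for every profile of heterogeneity. If some policy loses at most $d_1\ge\dots\ge d_N$ on the agents, the optimal average regret is
$$\min\Big\{\sqrt{H^3SAT},\ \min_k\Big[\sqrt{\tfrac{H^3SA(k+SH)T}{N}}+\tfrac TN\sum_{i>k}d_i\Big]\Big\},$$
up to logarithms and an additive $H^2S^2A$, when $S\ge H\ge8\log_2S$. One algorithm attains this rate for all profiles at once.

## 1 Introduction

Federated reinforcement learning (RL) lets agents divide the cost of learning. With identical environments, $N$ agents need $N$ times fewer episodes each. With different environments, a shared policy can be poor for some agents forever, and it is rarely known in advance which case holds.

Labbi, Mangold and Moulines (2026) ask for a single method that always personalizes and has linear speedup when the agents are similar. They give one for linear stochastic approximation, and hence for the evaluation of fixed policies. In that setting the data do not depend on the algorithm, so every agent keeps receiving evidence about its own problem.

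Control is harder, because the speedup comes from exploration that each agent skips. The skipped exploration is what would have revealed that the agent is different. Existing multi-task regret bounds for MDPs assume a known dissimilarity (Zhang and Wang, 2021). Even for $A$-armed bandits, the adaptive algorithm of Wang et al. (2021) loses a factor $\sqrt A$ against independent learning in the worst case. Those authors conjectured that this loss may be unavoidable.

We show that the cost of checking can be divided among the agents as well. Randomly chosen subgroups try to beat their current policies, and a group is split only when enough of them succeed. Our contributions are the following.

- **A general reduction.** PF-Audit adapts to the best learner, the best group sizes and an unknown set of outliers. It observes only returns (Theorem 4.1).
- **Unknown dissimilarity.** We match, in polynomial time, the gap-independent bounds that Wang et al. (2021) and Zhang and Wang (2021) obtain with known dissimilarity (Corollary 5.1).
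- **The minimax regret.** We prove matching upper and lower bounds for every heterogeneity profile, with no closeness assumption on kernels or rewards (Theorems 5.3 and 5.4).
- **Individual guarantees.** Linear speedup forces some agent to risk regret of order $\sqrt{NT}$, and PF-Audit attains this limit (Theorem 5.5).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the reduction, Section 5 applies it, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Federated Reinforcement Learning.** Fed-UCBVI (Labbi et al., 2025) has optimal linear speedup on identical agents. It learns a common policy and pays an extra term under heterogeneity. Woo, Joshi and Chi (2026) obtain personalized regret with linear speedup for arbitrary rewards, provided the transitions are shared. Byzantine-robust methods (Mitra et al., 2022; Chen et al., 2023) tolerate outliers but do not count their regret. Here the outliers must learn too.

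**Personalized and Multi-Task Learning.** Adaptation to unknown similarity has been studied for passive data by Duan and Wang (2023), Zhang and Azizan (2025), and Labbi, Mangold and Moulines (2026). Allowing both small deviations and a few outliers follows Duan and Wang. With exploration, Sessa et al. (2023) adapt to a norm bound on task deviations in kernel bandits. The closest works are Wang et al. (2021) and Zhang and Wang (2021), which we compare with in Section 5.

**Techniques We Build On.** Random tests at many time scales come from non-stationary learning (Auer, Gajane and Ortner, 2019; Wei and Luo, 2021). We run such tests across subgroups of agents. Stopping exploration that falls behind a baseline is an idea from conservative bandits (Wu et al., 2016), and recursive splitting is used in clustered federated learning (Sattler et al., 2020). Appendix C uses policy elimination (Dudík et al., 2011; Qiao et al., 2022) and inverse-count bonuses (Ménard et al., 2021). The lower bounds adapt the hard MDPs of Domingues et al. (2021) and the regret trade-off of Lattimore (2015).

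## 3 Background on Personalized Federated Reinforcement Learning

Each agent $c\in[N]$ has an unknown MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state. Its kernels and reward distributions may depend on the step, and rewards lie in $[0,1]$. Bandits are the case $S=H=1$. We call the $N$ MDPs a *population*.

A policy is a deterministic Markov policy or a finite mixture of such policies, with the component drawn at the start of the episode. In each of $T$ rounds, every agent plays one episode. Episodes are independent given the policies, and agents communicate between rounds. With $V_c^\pi$ the value of $\pi$ for agent $c$, define
$$\Delta_c(\pi)=\max_{\pi'}V_c^{\pi'}-V_c^\pi,\qquad \mathrm{Reg}_c=\sum_{t=1}^T\Delta_c(\pi_{c,t}),\qquad \mathrm{Reg}=\frac1N\sum_{c=1}^N\mathrm{Reg}_c .$$

A *learner* $\mathcal L$ is any protocol that can be run by a group $G\subseteq[N]$ for $\ell$ rounds. Its *total regret* $R^{\mathcal L}(G,\ell)$ is the sum of the gaps $\Delta_c$ over these agents and rounds. The notation $\widetilde O$ hides polylogarithmic factors.

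Independent learning is described by the following result.

**Fact 3.1** (Zhang, Chen, Lee and Du, 2024). In $t$ episodes, the single-agent algorithm MVP has regret $O\big(\sqrt{H^3SAt\log^5(SAHt/\delta)}\big)$ with probability at least $1-\delta$.

## 4 The PF-Audit Algorithm

The inputs are learners $\mathcal L_1,\dots,\mathcal L_m$, a confidence level $\delta\in(0,1]$, and numbers $C\ge H^2\Lambda$ and $B\ge H$, where
$$\Lambda=\lceil10\log(8mSAHNT/\delta)\rceil .$$
They define a regret budget and its per-round version:
$$\rho(G,\ell)=\sqrt{C|G|\ell}+B|G|,\qquad \gamma(G,\ell)=\rho(G,\ell)/\ell .$$
In our applications, $C$ and $B$ do not depend on the heterogeneity.

Arrange the agents in a binary tree. The root is $[N]$, and each node with at least two agents is divided as evenly as possible. The tree has at most $\Lambda$ levels. Each agent keeps an *incumbent* policy, initially arbitrary, which it plays unless told otherwise.

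**Trials.** A trial of $\mathcal L$ on $(G,\ell)$ lasts $2\ell$ rounds. The agents of $G$ alternate one round of a fresh copy of $\mathcal L$ with one round of their incumbents. After $t$ pairs of rounds, let $W_{c,t}$ be agent $c$'s total return from its incumbent minus its total return from the learner. Let $W_t=\sum_{c\in G}W_{c,t}$.

- The trial is *aborted* as soon as $W_t$ or some $W_{c,t}$ exceeds $2\rho(G,\ell)$. Incumbents fill the remaining rounds.
- The trial *wins* if it is not aborted and $W_\ell<-2\rho(G,\ell)$.

A *challenge* on $(G,\ell)$ consists of $\Lambda$ trials of each learner, run one after another.

> **Algorithm 1: PF-Audit**
>
> For each epoch $\ell=1,2,4,\dots$, start with only the root active. Go through the levels from the top. All active nodes $G$ of a level do the following in parallel.
>
> 1. **Train.** Run a challenge on $(G,\ell)$. After each winning trial, every $c\in G$ replaces its incumbent by the uniform mixture of the $\ell$ policies that the learner gave it.
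> 2. **Audit.** For each deeper level and each $\ell'\in\{1,2,4,\dots,\ell\}$ in turn, perform one *audit step*:
>    - Select each descendant $G'$ at that level independently with probability $q(G')=\min\{1,\Lambda\gamma(G',\ell')/\gamma(G,\ell)\}$.
>    - Run challenges on the selected pairs $(G',\ell')$ in parallel, without changing incumbents.
>    - Let $Z$ be the sum of $\gamma(G',\ell')/q(G')$ over the selected nodes that had a winning trial.
> 3. **Split.** If $Z>9\gamma(G,\ell)$ in some audit step, activate both children of $G$.

### 4.1 Why Audits Are Affordable

Ignore $B$ and logarithms. Detecting a loss of $x$ per round on a subgroup costs regret about $C/x$, whatever the size of the subgroup. Small losses are expensive to detect, but they matter only when many subgroups have them. It is therefore enough to look for a loss of $x$ with probability $x/\gamma(G,\ell)$.

A trial of at most $\ell$ rounds on $G'$ detects $x=\sqrt{C|G'|/\ell'}$ per round, at a total cost of $\sqrt{C|G'|\ell'}=C|G'|/x$, that is, $C/x$ per agent. The expected cost of an audit step is thus $C|G|/\gamma(G,\ell)=\rho(G,\ell)$ at every scale. This is the cost of training $G$ once.

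### 4.2 Regret Guarantees

Call a group $G$ *easy* if, for every $\ell\le T$, some input learner satisfies
$$\mathbb E\,R^{\mathcal L_i}(G,\ell)\le\rho(G,\ell)/3 .$$
The algorithm does not know which groups are easy or which learner works on them. On other groups the learners may behave arbitrarily.

**Theorem 4.1 (Oracle inequality).** On every population, PF-Audit satisfies the following with probability at least $1-\delta$.

(a) For every partition $\mathcal P$ of $[N]$ into easy nodes,
$$\mathrm{Reg}=O\Big(\frac{m\Lambda^6}{N}\sum_{G\in\mathcal P}\rho(G,T)\Big)=O\Big(m\Lambda^6\Big[\sqrt{\frac{C|\mathcal P|T}{N}}+B\Big]\Big).$$

(b) For every agent $c$ such that $\{c\}$ is easy, $\mathrm{Reg}_c=O\big(m^2\Lambda^6[\sqrt{CNT}+BN]\big)$.

The proof uses only that episodes are independent, returns lie in $[0,H]$, and policies can be mixed. It therefore also applies with function approximation, with $S$ and $A$ removed from $\Lambda$.

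**Corollary 4.2.** Suppose all singletons are easy. Suppose also that, outside an unknown set of $k$ agents, all groups of size at most $n_0\in[1,\infty]$ are easy, with $n_0$ unknown. Then, with probability at least $1-\delta$,
$$\mathrm{Reg}=\widetilde O\Big(m\Big[\sqrt{\frac{C(k+1)T}{N}}+\sqrt{\frac{CT}{n_0}}+B\Big]\Big).$$

For example, take $m$ single-agent algorithms. Suppose an unknown one of them has expected regret at most $\sqrt{C'\ell}$ on every agent, where $C'\le C/9$. Then $n_0=C/(9C')$, and the regret is $\widetilde O(m[\sqrt{C'T}+\sqrt{CT/N}+B])$. A large population thus selects the right model at almost no cost, which a single bandit learner cannot do (Lattimore, 2015).

## 5 Application to Personalized Bandits and Tabular MDPs

### 5.1 Unknown Dissimilarity

Agents are *$\varepsilon$-dissimilar* if, at every $(h,s,a)$, their mean rewards differ by at most $\varepsilon$ and their kernels by at most $\varepsilon/H$ in $\ell_1$ norm. The *action gap* of $(h,s,a)$ for agent $c$ is $V^\star_{c,h}(s)-Q^\star_{c,h}(s,a)$.

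**Corollary 5.1.** There are polynomial-time algorithms, which know neither $\varepsilon$ nor $k$, with the following guarantees. Suppose all but $k<N$ agents are $\varepsilon$-dissimilar, and call these agents regular. Each bound holds with probability at least $1-\delta$.

(i) *Bandits.* Let $\varepsilon\in[0,1]$, and let $j$ count the arms whose gap is at most $10\varepsilon$ for every regular agent. Then
$$\mathrm{Reg}=\widetilde O\Big(\sqrt{A(k+1)T/N}+\sqrt{(j-1)T}+A\Big).$$

(ii) *MDPs.* Let $\varepsilon\in[1/T,1]$, and let $j$ count the triples $(h,s,a)$ whose action gap is at most $192H\varepsilon$ for every regular agent. Then
$$\mathrm{Reg}=\widetilde O\Big(\sqrt{H^3SA(k+1)T/N}+\sqrt{H^2jT}+\mathrm{poly}(S,A,H)\Big).$$
If the regular agents are identical, the middle term can be dropped.

For $k=0$, the leading terms are those of Wang et al. (2021) and Zhang and Wang (2021) for known dissimilarity $2\varepsilon$. Taking $k=N-1$ shows that the same algorithms have the single-agent leading term on every population.

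For unknown $\varepsilon$, Wang et al. obtain $\widetilde O((A/N+j)\sqrt T+A)$. That bound stays above $\sqrt T$ as $N$ grows, and it is $A\sqrt T$ in the worst case. Part (i) improves it and has worst case $\sqrt{AT}$, which disproves their conjecture. Their impossibility theorem concerns gap-dependent logarithmic regret and is unaffected.

### 5.2 The Minimax Regret for Every Heterogeneity Profile

Agents with unrelated models may still be served by one policy. We therefore measure heterogeneity by the value that a common policy loses.

A *profile* is a sequence $H\ge d_1\ge\dots\ge d_N\ge0$. Let $\mathcal M(d)$ be the set of populations for which some deterministic policy $\pi$ satisfies $\Delta_c(\pi)\le d_c$ for all $c$, after a reordering of the agents. Define
$$\Phi(d)=\min_{0\le k\le N}\Big\{\sqrt{\frac{H^3SA(k+SH)T}{N}}+\frac TN\sum_{i>k}d_i\Big\}.$$

We first construct a learner that tolerates a fixed number of exceptions. Let
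$$e(G)=\min_\pi\ \min_{O\subseteq G,\,|O|\le SH}\ \sum_{c\in G\setminus O}\Delta_c(\pi),$$
where $\pi$ ranges over deterministic policies.

**Proposition 5.2.** There is a learner $\mathcal L_{\rm share}$ such that, for every group $G$ of size $n$ and every $\ell\le T$,
$$\mathbb E\,R^{\mathcal L_{\rm share}}(G,\ell)\le\ell\,e(G)+O\Big(\sqrt{H^4S^2A\Lambda^5n\ell}+nH^2S^2A\Lambda^3\Big).$$

On its own, this learner can have linear regret. Inside PF-Audit it becomes optimal for all profiles.

**Theorem 5.3 (Upper bound).** There is an algorithm, depending only on $S,A,H,N,T,\delta$, such that for every profile $d$ and every population in $\mathcal M(d)$, with probability at least $1-\delta$,
$$\mathrm{Reg}=\widetilde O\Big(\min\big\{\sqrt{H^3SAT},\ \Phi(d)+H^2S^2A\big\}\Big).$$

**Theorem 5.4 (Lower bound).** Let $S,A\ge2$, $S\ge H\ge8\log_2S$ and $T\ge SAH$. For every profile $d$ and every algorithm, even one that knows $d$, some population in $\mathcal M(d)$ has
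$$\mathbb E\,\mathrm{Reg}=\Omega\Big(\frac1{\log S}\min\big\{\sqrt{H^3SAT},\ \Phi(d)\big\}\Big).$$

Taking $\delta=1/T$ gives Theorem 5.3 in expectation. Its additive term is dominated once $T\ge S^2AN$.

**Low-Heterogeneity Regime.** If one policy is optimal for everyone and $N\ge SH$, the rate is $\sqrt{H^4S^2AT/N}$. The speedup is linear in $N$. Sharing only a policy, rather than a model, costs as much as having $SH$ outliers.

**Intermediate Regime.** A fraction $p$ of arbitrary outliers adds $\sqrt p\,\sqrt{H^3SAT}$. If their identities were known, running MVP on them would add only $p\sqrt{H^3SAT}$. Knowing who differs is thus valuable, while knowing how many differ, and by how much, is worth at most logarithmic factors.

**High-Heterogeneity Regime.** On every population and for every $T$, the average regret is within logarithmic factors of the optimal single-agent rate.

### 5.3 Individual Agents

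The last guarantee cannot hold for each agent separately.

**Theorem 5.5.** Let $S,A,H$ be as in Theorem 5.4. Suppose an algorithm has $\mathbb E\,\mathrm{Reg}\le R$ on all populations of identical MDPs. Then there is a population, identical except for one agent $c$, with
$$\mathbb E\,\mathrm{Reg}_c=\Omega\big(\min\{HT,\ H^3SAT/R\}\big).$$

For large $T$, full speedup $R\approx\sqrt{H^3SAT/N}$ therefore forces individual regret $\sqrt{H^3SANT}$. By Theorem 4.1(b), the algorithm of Corollary 5.1(ii) attains both rates. Running it on separate blocks of about $n$ agents gives the rest of the trade-off curve, with $n$ in place of $N$.

## 6 Conclusion and Perspectives

Speedup and personalization are compatible under exploration, and adapting to the heterogeneity profile costs only logarithmic factors in average regret.

Several limitations remain. PF-Audit communicates in every round, and we have not optimized its logarithms. The learner $\mathcal L_{\rm share}$ enumerates policies, so Theorem 5.3, unlike Corollary 5.1, does not give a polynomial-time method. We have not determined the optimal additive term, nor the minimax rate when $S<H$.

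## Appendix A. Analysis of PF-Audit

Epoch $\ell$ lasts at least $2\ell$ and at most $4m\Lambda^3\ell$ rounds. Only epochs with $\ell\le T$ can start within $T$ rounds, and there are at most $\Lambda$ of them. Gaps are nonnegative, so we may run the last one to its end.

Write $g_c$ for the gap of the current incumbent of $c$, and $g(G)=\sum_{c\in G}g_c$. In a trial, let $R_{c,t}$ be the learner's regret on agent $c$ in its first $t$ rounds, and let $R_t=\sum_{c\in G}R_{c,t}$. For the analysis, continue aborted trials fictitiously up to $t=\ell$.

### A.1 The good event

Consider an audit step of $(G,\ell)$ with duration $\ell'$. Abbreviate $\rho=\rho(G,\ell)$, $\gamma=\gamma(G,\ell)$, $\rho'=\rho(G',\ell')$ and $\gamma'=\gamma(G',\ell')$. We claim that
$$q(G')\rho'\le4\Lambda\frac{|G'|}{|G|}\rho. \tag{1}$$
If $\sqrt{C|G'|\ell'}\le B|G'|$, then $\rho'\le2B|G'|\le2\rho|G'|/|G|$. Otherwise $\rho'^2\le4C|G'|\ell'$, so
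$$q(G')\rho'\le\frac{\Lambda\rho'^2\ell}{\ell'\rho}\le\frac{4\Lambda C|G'|\ell}{\rho},$$
and (1) follows from $C|G|\ell\le\rho^2$.

Among the descendants at the audited level, define
$$\mathcal U^+=\{G':g(G')>\gamma'\},\qquad \mathcal U^-=\{G'\text{ easy}:g(G')>4\gamma'\}.$$
These sets are determined before the selection. Let $Z^\pm$ be the sum of $\gamma'/q(G')$ over the selected members of $\mathcal U^\pm$.

Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** In every trial on a pair $(G,\ell)$, for all $t\le\ell$ and $c\in G$, we have $|W_t-R_t+tg(G)|\le\rho$ and $|W_{c,t}-R_{c,t}+tg_c|\le\rho$.
- **(E2)** Every challenge on a pair $(G,\ell)$ with $G$ easy contains a trial with $R_\ell\le\rho$.
- **(E3)** In every audit step,
$$Z^+\le2\sum_{\mathcal U^+}\gamma'+\gamma,\qquad Z^-\ge\frac12\sum_{\mathcal U^-}\gamma'-\gamma,\qquad \sum_{G'\text{ selected}}\rho'\le9\Lambda\rho .$$

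**Lemma A.1.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* Each quantity in (E1) is a martingale with at most $2|G|\ell$ increments of range $H$. By (T2) in Appendix E, it leaves $[-\rho,\rho]$ with probability at most $2e^{-C/H^2}\le2e^{-\Lambda}$.

On an easy node, Markov's inequality shows that each of the $\Lambda$ independent copies of a suitable learner has $R_\ell>\rho$ with probability at most $1/3$. So (E2) fails for a given challenge with probability at most $e^{-\Lambda}$.

In $Z^\pm$, terms with $q=1$ are deterministic, and the others are $\gamma/\Lambda$ times independent Bernoulli variables. The variables $\mathbf 1\{G'\text{ selected}\}\rho'/\rho$ lie in $[0,1]$ and have total mean at most $4\Lambda$ by (1). By (T1), each inequality in (E3) fails with probability at most $e^{-\Lambda}$.

There are at most $2N\Lambda^4$ challenges and at most that many audit steps. The total failure probability is at most $16mN^2\Lambda^5e^{-\Lambda}$. This is at most $\delta$, because $\Lambda^5e^{-\Lambda/2}\le700$ and $e^{-\Lambda/2}\le(\delta/(8mN))^5$. ∎

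From now on we work on $\mathcal E$.

### A.2 Trials and audits

**Lemma A.2.** Every trial on $(G,\ell)$ satisfies the following.

(a) If the learner is stopped after $t$ of its rounds, then $R_t-tg(G)\le4\rho$ and $R_{c,t}-tg_c\le4\rho$.

(b) If the trial wins, then $R_\ell/\ell<g(G)-\gamma$. In particular, $g(G)>\gamma$.

(c) If $R_\ell\le\rho$ and $g(G)>4\gamma$, the trial wins.

*Proof.* (a) The trial was not aborted at $t-1$, so $W_t$ and $W_{c,t}$ are at most $2\rho+H|G|\le3\rho$. Apply (E1).

(b) By (E1), $R_\ell-\ell g(G)\le W_\ell+\rho<-\rho$.

(c) We have $R_{c,t}\le R_t\le\rho$, so (E1) rules out an abort. Also $W_\ell\le2\rho-\ell g(G)<-2\rho$. ∎

After a replacement, the new incumbents of $G$ have total gap $R_\ell/\ell$. By (b), the total gap $g([N])$ never increases.

**Lemma A.3.** An easy active node $G$ has $g(G)\le4\gamma(G,\ell)$ after training, and it does not split.

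*Proof.* Take the training trial given by (E2). Either $g(G)\le4\gamma$ when it starts, or it wins and leaves $g(G)\le\gamma$. Later replacements only decrease $g(G)$.

In an audit step, only members of $\mathcal U^+$ can have a winning trial, by Lemma A.2(b). These nodes are disjoint, so $\sum_{\mathcal U^+}\gamma'\le g(G)\le4\gamma$. Hence $Z\le Z^+\le9\gamma$. ∎

**Lemma A.4.** Suppose an active node $G$ does not split in epoch $\ell$. At each deeper level, the easy descendants $G'$ with $g(G')>4\gamma(G',\ell)$ satisfy
$$\sum g(G')\le160\Lambda\,\gamma(G,\ell).$$

*Proof.* By (E2) and Lemma A.2(c), every selected member of $\mathcal U^-$ has a winning trial. So $Z^-\le Z\le9\gamma$ in each audit step, and (E3) gives $\sum_{\mathcal U^-}\gamma'\le20\gamma$.

For $G'$ as in the statement, let $\ell'\le\ell$ be the smallest power of two with $g(G')>4\gamma(G',\ell')$. Since $\gamma(G',1)\ge H|G'|\ge g(G')$, we have $\ell'\ge2$. By minimality,
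$$g(G')\le4\gamma(G',\ell'/2)\le8\gamma(G',\ell').$$
Moreover, $G'\in\mathcal U^-$ in the step with duration $\ell'$. Sum over the at most $\Lambda$ values of $\ell'$. ∎

### A.3 Proof of Theorem 4.1

**(a)** Let $Q_\ell=\sum_{G\in\mathcal P}\rho(G,\ell)$, which is nondecreasing in $\ell$. By Lemma A.3, members of $\mathcal P$ never split. Every active node is therefore a union of members of $\mathcal P$. Since $\rho$ is subadditive in the group, any disjoint family of active nodes has total budget at most $Q_\ell$.

The active nodes that do not split in epoch $\ell$ partition $[N]$. If such a node belongs to $\mathcal P$, apply Lemma A.3. Otherwise apply Lemma A.4, at each level, to the members of $\mathcal P$ below it. At the end of the epoch we obtain
$$g([N])\le(4+160\Lambda^2)\,Q_\ell/\ell .$$
Initially $g([N])\le NH\le Q_1$. Since the total gap never increases, it is $O(\Lambda^2Q_\ell/\ell)$ throughout epoch $\ell$. Playing incumbents for the whole epoch would thus cost $O(m\Lambda^5Q_\ell)$.

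By Lemma A.2(a), each trial adds at most four times its budget to this cost. By (E3), the training and audits of one active node $G$ add at most
$$4m\Lambda(1+9\Lambda^3)\,\rho(G,\ell).$$
Summing over the active nodes of all levels gives $O(m\Lambda^5Q_\ell)$. Summing over epochs gives $N\,\mathrm{Reg}=O(m\Lambda^6Q_T)$. The second form of the bound follows from Cauchy–Schwarz.

**(b)** At the end of epoch $\ell$, agent $c$ lies in an active node that did not split. Apply Lemma A.3 if this node is $\{c\}$, and Lemma A.4 otherwise. In both cases $g_c\le160\Lambda\gamma([N],\ell)$.

In one epoch, $c$ replaces its incumbent at most $m\Lambda^2$ times. By Lemma A.2(a), each replacement increases $g_c$ by at most $4\gamma([N],\ell)$. So $g_c=O(m\Lambda^2\gamma([N],\ell))$ throughout epoch $\ell$.

The agent also takes part in $O(m\Lambda^4)$ trials per epoch, each adding at most $4\rho([N],\ell)$. Its regret in the epoch is therefore $O(m^2\Lambda^5\rho([N],\ell))$. Sum over epochs. ∎

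## Appendix B. Proofs of the Corollaries

**Proof of Corollary 4.2.** Starting from the root, divide every non-singleton node that contains one of the $k$ exceptional agents or has more than $n_0$ agents. At most $k+N/n_0$ nodes are divided at each level. This yields a partition into at most $1+\Lambda(k+N/n_0)$ easy nodes. Apply Theorem 4.1(a). ∎

**Proof of Corollary 5.1.** We use three published bounds on the total regret of $n$ agents over $t$ rounds.

1. *Wang et al. (2021).* For $\hat\varepsilon$-dissimilar bandits and $t>\max(n,A)$, RobustAgg$(\hat\varepsilon)$ has expected regret
$$\widetilde O\big(\sqrt{Ant}+n\sqrt{(\hat\jmath-1)t}+nA\big),$$
where $\hat\jmath$ counts the arms with gap at most $5\hat\varepsilon$ for all $n$ agents.
2. *Zhang and Wang (2021), applied with $SH$ layered states.* For $\hat\varepsilon$-dissimilar MDPs, Multi-task-Euler$(\hat\varepsilon)$ has, with high probability, regret
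$$\widetilde O\big(\sqrt{H^3SAnt}+n\sqrt{H^2\hat\jmath t}+nH^6S^2A\big),$$
where $\hat\jmath$ counts the triples with action gap at most $96H\hat\varepsilon$ for all $n$ agents. They also show that the action gaps of $\varepsilon$-dissimilar agents differ by at most $4H\varepsilon$.
3. *Labbi et al. (2025).* For identical MDPs with deterministic rewards, Fed-UCBVI has, with high probability, regret $\widetilde O(\sqrt{H^3SAnt}+n\,\mathrm{poly}(S,A,H))$.

Failure probability $1/T$ turns the last two into bounds in expectation.

The third bound extends to random rewards. Round each reward to a Bernoulli bit with the same mean, append the bit to the next state, and pay it at the next step. This doubles $S$, adds one step and preserves optimal values. A policy that reads the bit has the value of a mixture of ordinary policies, and the analysis of Appendix A applies to it unchanged.

Include learner 1 or 2 for every $\hat\varepsilon=(2/3)^i$ with $0\le i\le\lceil\log_{3/2}T\rceil$. If $\varepsilon\ge1/T$, one of these values lies in $[\varepsilon,3\varepsilon/2]$. For this value, every group of regular agents has $\hat\jmath\le j$:

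- For bandits, gaps differ by at most $2\varepsilon$, and $5\hat\varepsilon+2\varepsilon\le10\varepsilon$.
- For MDPs, $96H\hat\varepsilon+4H\varepsilon\le192H\varepsilon$.

**(i)** Run RobustAgg with $t=\ell+n+A$ and stop it after $\ell$ rounds. If $n(\hat\jmath-1)\le A$, its expected regret is $\widetilde O(\sqrt{An\ell}+nA)$. This covers all singletons and all regular groups of size at most $n_0=A/(j-1)$.

Also include $\mathcal L_{\rm share}$, which runs in polynomial time when $S=H=1$. If $\varepsilon<1/T$, every regular group has $\ell e(G)\le2n$, so Proposition 5.2 gives the same bound. Apply Corollary 4.2 with $C,B=\widetilde O(A)$.

**(ii)** Take $C=\widetilde O(H^3SA)$ and $B=\widetilde O(\mathrm{poly}(S,A,H))$. By bound 2, all singletons and all regular groups of size at most $n_0=SAH/j$ are easy. Also include Fed-UCBVI, which allows $n_0=\infty$ when the regular agents are identical. Apply Corollary 4.2. ∎

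## Appendix C. A Learner for Groups That Share a Policy

Agents never pool their transitions. Each agent estimates its own values with bias of order $1/\ell$, and the server adds up the estimates.

### C.1 A stopped value estimator

Fix one agent and a set of its episodes. Let $\nu_h(s,a)$ be the visit counts, and let $\hat P_h,\hat r_h$ be the empirical kernels and mean rewards. Put $\beta=32S\Lambda$. Along a trajectory, define
$$Y_h=\sum_{i\le h}\frac{\beta}{\nu_i(s_i,a_i)},\qquad \tau=\min\{h:Y_h\ge1\},\qquad F=\min\{1,Y_H\}.$$
Here $\beta/0=\infty$, and $\tau=H+1$ if $Y_H<1$. The trajectory stopped at $\tau$ determines $F$. Both $Y_{\tau-1}$ and $\mathbf 1\{\tau\le H\}$ are at most $F$.

Let $\mathbb E^\pi$ and $\hat{\mathbb E}^\pi$ denote expectations over stopped trajectories in the true and empirical models. The latter uses only visited pairs. Define
$$U(\pi)=\hat{\mathbb E}^\pi F,\qquad \hat V(\pi)=\hat{\mathbb E}^\pi\sum_{h<\tau}\hat r_h(s_h,a_h).$$
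Call the data *accurate* if $\nu_h\cdot\mathrm{KL}(\hat P_h\|P_h)\le\beta/16$ at every visited pair.

**Lemma C.1.** For accurate data and every policy $\pi$, we have $\frac12U(\pi)\le\mathbb E^\pi F\le2U(\pi)$.

*Proof.* By linearity, take $\pi$ deterministic. By the chain rule, the divergence from the empirical to the true law of the stopped trajectory is at most $\hat{\mathbb E}^\pi Y_{\tau-1}/16\le U(\pi)/16$. By (T4),
$$\big|\sqrt{U(\pi)}-\sqrt{\mathbb E^\pi F}\big|\le\tfrac14\sqrt{U(\pi)}. \qquad ∎$$

### C.2 Elimination of joint policies

Let $\mathcal F$ be a finite set of tuples $f=(f_c)_{c\in G}$ of policies, and let $n=|G|$. Proceed in phases $u=1,2,4,\dots$, starting with $\mathcal F_1=\mathcal F$. In each phase, every agent starts with an empty *design set* and an empty *evaluation set*.

For $t=1,\dots,u$, choose
$$f^t\in\arg\max_{f\in\mathcal F_u}\sum_cU_c^t(f_c),$$
where $U_c^t$ is computed from agent $c$'s first $t-1$ design episodes. Agent $c$ plays $f_c^t$ twice and adds one episode to each set.

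At the end of the phase, compute $\hat V_c$ from the evaluation sets. Keep in $\mathcal F_{2u}$ the tuples whose score $\sum_c\hat V_c(f_c)$ is within $2w_u$ of the best score, where
$$z_u=\frac{256nSAH\beta\Lambda}{u},\qquad w_u=H\sqrt{\frac{z_u(\Lambda+\log|\mathcal F|)}{\beta}}+Hz_u .$$

**Lemma C.2.** Over at most $\ell\le T$ rounds, this procedure has expected total regret at most
$$\ell\min_{f\in\mathcal F}\sum_c\Delta_c(f_c)+O\Big(\sqrt{H^3SA\Lambda(\Lambda+\log|\mathcal F|)n\ell}+nH^2S^2A\Lambda^3\Big).$$

*Proof.* We use the following events in every phase. Together with the event in Step 2, they fail with probability at most $8SAHNT^2e^{-\Lambda}\le1/T$, which contributes at most $nH$ to the expected regret.

- All data sets are accurate at all times. Successive transitions from a given $(h,s,a)$ are i.i.d., so this follows from (T3), a union bound over counts, and $S\log(T+1)+\Lambda\le\beta/16$.
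- The bounds (T1) hold for the final visit counts in both sets, and for the variables $F_c^t(\omega_c^t)$. Here $\omega_c^t$ is the $t$-th design episode, and $F_c^t$ is computed from the preceding ones.

*Step 1: coverage.* Counting visits gives
$$\sum_{t\le u}F_c^t(\omega_c^t)\le SAH\sum_{i=0}^{u-1}\min\{1,\beta/i\}\le SAH\beta\Lambda .$$
By (T1), $\sum_t\mathbb E^{f_c^t}F_c^t\le4SAH\beta\Lambda$. The functions $F_c^t$ decrease with $t$. By Lemma C.1 and the choice of $f^t$, every $f\in\mathcal F_u$ satisfies
$$\sum_c\mathbb E^{f_c}F_c^{u+1}\le\frac2u\sum_{t,c}U_c^t(f_c)\le\frac2u\sum_{t,c}U_c^t(f_c^t)\le\frac4u\sum_{t,c}\mathbb E^{f_c^t}F_c^t\le\frac{z_u}{16}.$$

Use primes for quantities computed from the evaluation set. The final counts $\nu$ and $\nu'$ of a triple have the same sum $\mu$ of conditional means. By (T1), $\nu\le2\mu+\Lambda$ and $\nu'\ge\mu/2-\Lambda$. Hence $\nu'\ge\nu/8$ whenever $\nu\ge\beta$.

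If $F_c^{u+1}<1$ on a trajectory, all design counts along it exceed $\beta$. So $F_c'\le8F_c^{u+1}$ on every trajectory. Lemma C.1 then gives
$$\sum_cU_c'(f_c)\le z_u\qquad\text{for all }f\in\mathcal F_u. \tag{2}$$

*Step 2: estimation.* All empirical quantities now refer to the evaluation set. Fix an agent and a deterministic policy $\pi$, with true value functions $V_h,Q_h$ and $V_{H+1}=0$. Let $\hat\mu_h(s,a)$ be the probability of $\{s_h=s,\,a_h=a,\,\tau>h\}$ in the empirical model. Telescoping gives
$$M:=\sum_{h,s,a}\hat\mu_h(s,a)\big(\hat r_h+\hat P_hV_{h+1}-Q_h\big)(s,a)=\hat V(\pi)-V^\pi+\hat{\mathbb E}^\pi V_\tau(s_\tau). \tag{3}$$
The last term lies in $[0,HU'(\pi)]$. For a mixture, average (3) over its components.

Condition on the earlier phases, on all design episodes of this phase, and on the mixture components drawn for the evaluation episodes. The choices $f^t$ do not use this phase's evaluation data, so the evaluation episodes are then independent Markov chains.

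Reveal their rewards and next states in increasing order of $h$, finishing step $h$ for all agents and episodes before starting step $h+1$. Both $\nu_h'$ and $\hat\mu_h$ are known before any outcome of step $h$ is revealed.

For fixed $f$, the sum $\sum_cM_c$ is therefore a martingale sum. Each visit to $(h,s,a)$ contributes an increment of range at most $H\hat\mu_h(s,a)/\nu_h'(s,a)$. This also holds for mixtures, with $\hat\mu_h$ averaged over components. Summing over visited triples and using $\hat\mu\le1$, the squared ranges total at most
$$H^2\sum_{c,h,s,a}\frac{\hat\mu_{c,h}(s,a)}{\nu'_{c,h}(s,a)}=\frac{H^2}{\beta}\sum_c\hat{\mathbb E}^{f_c}Y_{\tau-1}\le\frac{H^2z_u}{\beta},$$
where the last step uses (2). By (T2) and a union bound over $f$, outside an additional event of probability $2e^{-2\Lambda}$,
$$\Big|\sum_c\big(\hat V_c(f_c)-V_c^{f_c}\big)\Big|\le w_u\qquad\text{for all }f\in\mathcal F_u .$$

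*Step 3: regret.* A best tuple of $\mathcal F$ is never eliminated, and every tuple in $\mathcal F_{2u}$ has total value within $4w_u$ of it. Phase $2u$ has $4u$ rounds. The regret relative to the best tuple is thus at most $2nH+\sum_{u\le\ell}16uw_u$, with $u$ ranging over powers of two. Substituting $w_u$ proves the lemma. ∎

### C.3 Proof of Proposition 5.2

Every agent first runs MVP for $\ell_0=\min\{\ell,\lceil SH\ell/n\rceil\}$ rounds. By Fact 3.1, outside an event of probability $ne^{-\Lambda}\le1/T$, each has regret at most $\sqrt{C_1\ell_0}$, where $C_1=O(H^3SA\Lambda^5)$. The total is at most $\sqrt{C_1SHn\ell}+n\sqrt{C_1}$. If $\ell_0=\ell$, we are done.

Otherwise, let $\bar\pi_c$ be the uniform mixture of the policies that agent $c$ played. Its gap is at most $\sqrt{C_1n/(SH\ell)}$. For each deterministic $\pi$ and each $O\subseteq G$ with $|O|\le SH$, form the tuple that uses $\bar\pi_c$ on $O$ and $\pi$ elsewhere. The set $\mathcal F$ of these tuples satisfies
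$$\log|\mathcal F|\le SH\log\big(A(n+1)\big)\le SH\Lambda,\qquad \min_{f\in\mathcal F}\sum_c\Delta_c(f_c)\le e(G)+\sqrt{C_1SHn/\ell}.$$
Run the procedure of Lemma C.2 for the remaining rounds and add the two bounds. ∎

### C.4 Proof of Theorem 5.3

If $N<SH$ or $T<HS^3A$, run MVP independently on each agent. In these cases $\sqrt{H^3SAT}\le\Phi(d)+H^2S^2A$, so Fact 3.1 suffices.

Otherwise, run PF-Audit with the single learner $\mathcal L_{\rm share}$. Choose $C=O(H^4S^2A\Lambda^5)$ and $B=O(H^2S^2A\Lambda^3)$ so that the remainder in Proposition 5.2 is at most $\rho/6$. Since $\gamma$ decreases in $\ell$, a node is easy whenever
$$Te(G)\le\rho(G,T)/6. \tag{4}$$
Singletons satisfy (4). Starting from the root, divide every node that violates (4), and let $\mathcal P$ be the resulting partition.

Fix $k$. Let $\pi$ witness membership in $\mathcal M(d)$, and let $O$ consist of the $k$ agents with the largest gaps under $\pi$. At a given level, the divided nodes are of two kinds.

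- At most $k/(SH)$ of them contain more than $SH$ members of $O$. Their budgets sum to at most $\sqrt{CNTk/(SH)}+BN$.
- Each of the others satisfies $\rho(G,T)<6Te(G)\le6T\sum_{c\in G\setminus O}\Delta_c(\pi)$.

Every member of $\mathcal P$ is the root or a child of a divided node. Hence
$$\sum_{G\in\mathcal P}\rho(G,T)\le\rho([N],T)+2\Lambda\Big(\sqrt{\frac{CNTk}{SH}}+BN+6T\sum_{i>k}d_i\Big).$$
Theorem 4.1(a) gives $\mathrm{Reg}=\widetilde O(\Phi(d)+H^2S^2A)$. Finally, $k=N$ shows $\Phi(d)\le\sqrt{2H^3SAT}$, and in the present case $H^2S^2A\le\sqrt{H^3SAT}$. ∎

## Appendix D. Lower Bounds

### D.1 A bandit inside an MDP

The assumptions imply $S\ge H\ge44$. Choose integers $b_1,b_2$ with $2^{b_1}\in(H/16,H/8]$ and $2^{b_2}\in(S/16,S/8]$. Reserve an initial state and two absorbing states, *good* and *bad*.

Place two complete binary trees, of depths $b_1$ and $b_2$, among the other $S-3$ states. They use at most $S/2$ states. At internal nodes, action 1 goes left and all other actions go right. An episode runs as follows.

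1. The agent is held in the initial state for a *delay* of between $1$ and $\lfloor H/8\rfloor$ steps.
2. It descends the first tree to a leaf $i\in[2^{b_1}]$, where it is held for $i$ steps.
3. It descends the second tree to a leaf $y$ and takes an action $a$.
4. It moves to the good state with probability $p(i,y,a)$, and otherwise to the bad state.

The step number at leaf $y$ determines $i$, so these are valid step-dependent kernels.

Put $w=b_1+b_2+1\le2\log_2S\le H/4$. The last decision occurs by step $H/2$. The good state pays 1 at each of the final $H'=\lceil H/2\rceil$ steps, and all other rewards are zero. The MDP is therefore a Bernoulli bandit with reward scale $H'$ and
$$\kappa=2^{b_1+b_2}A\in[SAH/256,\ SAH/64]$$
arms. In particular, $\kappa\ge32$. Pulling a given arm constrains the policy at only $w$ step–state pairs, which we call the *cells* of that arm.

Suppose two populations differ only in that one arm has mean $1/2$ in the first and $1/2+\eta$ in the second, for a group of $n$ agents, where $0\le\eta\le1/4$. Let $X$ count the pulls of this arm by the group. The divergence between the laws of the two histories is at most $4\eta^2\,\mathbb E_0X$. Pinsker's inequality gives
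$$\mathbb E_1X\le\mathbb E_0X+nT\eta\sqrt{2\,\mathbb E_0X}. \tag{5}$$

### D.2 Agents that share an optimal policy

**Lemma D.1.** For every algorithm, some population in $\mathcal M(0)$ has
$$\mathbb E\,\mathrm{Reg}=\Omega\Big(\frac1{\log S}\sqrt{\frac{H^3SA\min\{N,SH\}T}{N}}\Big).$$

*Proof.* Divide the agents into $K=\min\{N,\lceil SH/(128w^2)\rceil\}$ groups of size at most $2N/K$. For each group, draw independently and uniformly a delay, a cyclic shift of the $S-3$ non-reserved states, and a special arm. The special arm has mean $1/2+\eta$ and the others have mean $1/2$, where
$$\eta=\tfrac18\sqrt{\kappa K/(NT)}\le\tfrac18 .$$

Each cell of a group's special arm is uniform over $\lfloor H/8\rfloor(S-3)\ge SH/32$ positions. Given the other groups, the cells of this arm meet those of their special arms with probability at most $32(K-1)w^2/(SH)\le1/4$.

Take as prior the law conditioned on all these sets of cells being pairwise disjoint. Then one deterministic policy is optimal for all agents, so the population lies in $\mathcal M(0)$.

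Fix all groups except one, of size $n$, and first draw its parameters without the conditioning. For each delay and shift, apply (5) against the population in which this group has no special arm. Averaging over the arm with Jensen's inequality, the expected fraction of the group's pulls that go to the special arm is at most
$$\frac1\kappa+\eta\sqrt{\frac{2nT}{\kappa}}\le\frac12 .$$
The conditioning removes an event of probability at most $1/4$. Under the prior, the expected fraction of other pulls is therefore at least $1/4$. Hence $\mathbb E\,\mathrm{Reg}\ge H'\eta T/4$, which is the claim. ∎

### D.3 Agents that may differ

Fix the delay and shift, and let $r\in(0,1/8]$. A *standard* agent has mean $1/2+r$ on arm 1 and $1/2$ on the other arms. For $g\in[0,r]$, a *$g$-modified* agent has one uniformly chosen other arm raised to $1/2+r+g$.

**Lemma D.2.** Fix all agents except $c$. Let $R_0$ and $R_1$ be the expected regrets of $c$ when it is standard and $g$-modified, respectively. Then
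$$R_1\ge H'gT\Big(\frac12-\frac{16rR_0}{H'\kappa}\Big).$$

*Proof.* The standard agent pulls arms other than arm 1 an expected $v=R_0/(H'r)\le T$ times. Apply (5) with $\eta=r+g\le2r$ and average over the raised arm. Using $x\le1/4+x^2$, the expected fraction of pulls on that arm is at most
$$\frac1{\kappa-1}+2r\sqrt{\frac{2v}{\kappa-1}}\le\frac12+\frac{16r^2v}{\kappa}.$$
Every other pull costs at least $H'g$. ∎

**Proof of Theorem 5.5.** Take $g=r=\min\{1/8,\ H'\kappa/(64R)\}$. When all agents are standard, some agent has $R_0\le R$. Lemma D.2 gives $R_1\ge H'rT/4$, and some choice of the raised arm attains this average. ∎

**Proof of Theorem 5.4.** Let $R^\star$ be the algorithm's worst expected average regret on $\mathcal M(d)$. Put
$$g_i=\min\{d_i/H',\,r\},\qquad \bar g(r)=\frac1N\sum_ig_i .$$

Match $\lfloor N/2\rfloor$ agents with as many indices of $[N]$, uniformly at random. An agent matched with index $i$ is $g_i$-modified, and the others are standard. Call this population $\mathcal X$. Next, choose an unmatched agent $c$ and an unmatched index $i$ independently and uniformly, and make $c$ a $g_i$-modified agent. Call the result $\mathcal X'$. The policy that pulls arm 1 shows that both populations lie in $\mathcal M(d)$.

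Let $R_0$ and $R_1$ be the expected regrets of $c$ in the two populations, conditionally on $(\mathcal X,c,i)$. In $\mathcal X$, agent $c$ is uniform among at least $N/2$ unmatched agents. In $\mathcal X'$, it is uniform among at least $N/2$ matched agents. So $\mathbb ER_0\le2R^\star$ and $\mathbb ER_1\le2R^\star$.

We also have $\mathbb Eg_i=\bar g$ and $\mathbb E[g_i\mid\mathcal X]\le2\bar g$, where the conditioning includes the matching. Since $c$ and $i$ are conditionally independent, $\mathbb E[g_iR_0]\le4\bar gR^\star$. Averaging Lemma D.2 gives
$$2R^\star\ge H'T\bar g\Big(\frac12-\frac{64rR^\star}{H'\kappa}\Big).$$
Consequently, for every $r\in(0,1/8]$,
$$R^\star\ge\frac{H'}{256}\min\Big\{\frac\kappa r,\ T\bar g(r)\Big\}. \tag{6}$$

There are two cases.

- If $T\bar g(1/8)\le8\kappa$, take $r=1/8$. Since $d_i/H'\le2$, we have $g_i\ge d_i/(16H')$. So (6) gives $R^\star=\Omega(\frac TN\sum_id_i)$.
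- Otherwise, by continuity, some $r<1/8$ satisfies $\kappa/r=T\bar g(r)=:y$. Let $k$ count the indices with $d_i/H'>r$. Then $y\ge\frac TN\sum_{i>k}d_i/H'$ and $y^2\ge\frac\kappa r\cdot\frac{Tkr}N=\frac{\kappa kT}N$.

In both cases,
$$R^\star=\Omega\Big(\min_k\Big\{\sqrt{\frac{H^3SAkT}{N}}+\frac TN\sum_{i>k}d_i\Big\}\Big). \tag{7}$$

Since $\mathcal M(0)\subseteq\mathcal M(d)$, Lemma D.1 also bounds $R^\star$ from below. If $N\le SH$, that lemma alone proves the theorem. If $N>SH$, add it to (7). ∎

## Appendix E. Technical Lemmas

**(T1)** Let $X_1,\dots,X_n\in[0,1]$ be adapted, and let $\mu$ be the sum of their conditional means. Each of the events $\sum X_t>2\mu+\Lambda$ and $\sum X_t<\mu/2-\Lambda$ has probability at most $e^{-\Lambda}$.

Indeed, $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. So $\exp(\sum X_t-2\mu)$ and $\exp(\mu/2-\sum X_t)$ have mean at most 1, and Markov's inequality applies.

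**(T2)** (Azuma–Hoeffding.) Let $(M_t)$ be a martingale started at 0 whose increments lie in predictable intervals of lengths $b_t$. Then
$$\mathbb P\Big(\max_t|M_t|>x,\ \sum_tb_t^2\le v\Big)\le2e^{-2x^2/v}.$$

**(T3)** (Cover and Thomas, 2006, Theorem 11.2.1.) The empirical law $\hat P$ of $\nu$ i.i.d. draws from a law $P$ on $S$ points satisfies
$$\mathbb P\big(\nu\,\mathrm{KL}(\hat P\|P)>x\big)\le(\nu+1)^Se^{-x}.$$

**(T4)** For laws $p,q$ on a finite set and a function $F$ with values in $[0,1]$,
$$\big|\sqrt{\mathbb E_pF}-\sqrt{\mathbb E_qF}\big|\le\|\sqrt p-\sqrt q\|_2\le\sqrt{\mathrm{KL}(p\|q)}.$$
The first step is the triangle inequality for the vectors $\sqrt{Fp}$ and $\sqrt{Fq}$. The second is the standard comparison between the Hellinger distance and the Kullback–Leibler divergence.
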